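\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Lap}{\mathrm{Lap}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Differentially Private Learning of Exponential Distributions:\\ Optimal Constants at Fixed and High Confidence}
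\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples from $\Exp(\lambda)$ an $\epsilon$-differentially private algorithm needs to estimate $\lambda\in[\lambda_{\min},\lambda_{\max}]$ within a factor $1\pm\alpha$ with probability $1-\beta$. Earlier results give this number up to constant factors. We determine it up to a factor $1+o(1)$ whenever $\alpha\to0$ or $\beta\to0$, however $\epsilon$ and the range vary. It is the maximum of an accuracy term and a range term, so the smaller of the two costs is not paid at all. For $\beta\to0$ the accuracy term is explicit, and a polynomial-time algorithm attains the bound. For fixed $\beta$ it is explicit unless $\epsilon$ and $\alpha$ have the same order. In that window it is given by a Gaussian linear program, and every clipped mean with Laplace noise is strictly suboptimal. The results carry over to Pareto distributions of known scale. We also give learners that need no bounds on $\lambda$, and the optimal high-confidence constant under approximate privacy.
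\end{abstract}

\section{Introduction}

Durations such as service times and times to failure are commonly modeled by an exponential distribution, and fitting the model means estimating its rate $\lambda$. When each duration belongs to a person, the estimate should satisfy \emph{differential privacy} (DP) \citep{DMNS}. Each sample is then another participant to recruit, so constant factors in the sample size matter.

Write $L=\ln(1/\beta)$ and $\Lambda=\ln(\lambda_{\max}/\lambda_{\min})$. The main theorem of \citet{MS} states that a noisy binary search for the $(1-1/e)$-quantile is $\epsilon$-DP and finds a $(1\pm\alpha)$-approximation of $\lambda$, with probability $1-\beta$, from
\[
O\Big(\Big(\frac{\ln(\Lambda/\alpha)}{\epsilon\alpha}+\frac1{\alpha^2}\Big)\ln\frac{\Lambda}{\alpha\beta}\Big)
\]
samples. A better rate follows from the private median of \citet{TVZ}. Applied to the logarithms of the data, with $\epsilon<1$, it needs $O(L/\alpha^2+L/(\epsilon\alpha)+\ln(\Lambda/\alpha)/\epsilon)$ samples. \citet{KV} obtained rates of similar form for Gaussians. \citet{MSU} showed that noisy clipped statistics are locally minimax, up to constants, in one-parameter exponential families. Their work and that of \citet{Smith} also show that privacy is asymptotically free when $\epsilon$ is not too small. For two simple hypotheses, the clipped likelihood ratio is optimal up to constants \citep{CKMSU}, and \citet{JGBFR} found the exact growth rate of private e-values. To our knowledge, the leading constant for estimating $\lambda$ has not been published in any regime where privacy has a cost.

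Our goal is that constant. Let $n^*$ be the least sample size for which an $\epsilon$-DP learner exists. Our first result is that, uniformly in all parameters,
\begin{equation}\label{eq:high}
n^*=\Big(1+O\Big(\frac{\ln L}{L}\Big)\Big)\max\Big\{\frac{L}{C(\alpha,\epsilon)},\ \frac{\ln(\Lambda/\beta^2)}{\epsilon}\Big\}.
\end{equation}
Here $C(\alpha,\epsilon)$ is a clipped Chernoff information (Definition~\ref{def:C}). It satisfies
\begin{equation}\label{eq:formula}
C(\alpha,\epsilon)=(1+O(\alpha))\,\frac{(1-u^2)\alpha^2}{2},\qquad\text{where $u\in(0,1)$ solves }(1-u)e^u=1-e^{-\epsilon/\alpha}.
\end{equation}

At a fixed confidence level such as $95\%$, error exponents no longer determine the constant. Our second result treats this case. If $\beta$ is fixed, $\alpha\to0$ and $\epsilon/\alpha\to\rho\in[0,\infty]$, then
\begin{equation}\label{eq:fixed}
n^*=(1+o(1))\max\Big\{n_\beta,\ \frac{\ln\Lambda}{\epsilon}\Big\},\qquad
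n_\beta=\begin{cases}eL/(\epsilon\alpha)&\rho=0,\\ N_\beta(\rho)/\alpha^2&0<\rho<\infty,\\ z_\beta^2/\alpha^2&\rho=\infty.\end{cases}
\end{equation}
Here $\Pr[|N(0,1)|>z_\beta]=\beta$, and $N_\beta(\rho)$ is given by a Gaussian linear program (Definition~\ref{def:kernel}).

Section~\ref{sec:alg} presents the two algorithms. The first inverts a clipped likelihood ratio test, an idea that \citet{Huber65,Huber68} introduced for robust confidence limits. To privatize it without loss we modify the exponential mechanism \citep{MT}, and allow it to abstain on atypical data in the spirit of \citet{DL}. The second refines a pilot estimate, as in \citet{KV} and \citet{MSU}, but uses a nonlinear function of a histogram. Section~\ref{sec:lower} proves the lower bounds. They build on packing \citep{HT}, on couplings like those of \citet{CKMSU} and \citet{JGBFR}, and on Le Cam's limits of experiments.

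Our upper bound contradicts Lemma~5.2 of \citet{MS}, which asserts $n^*=\Omega(\ln(\Lambda/(\alpha\beta))/(\epsilon\alpha))$. To see this, take $\epsilon=\alpha\to0$ with $\beta$ and $\Lambda$ fixed. Their proof substitutes $\alpha$ for the distance between any two members of a packing, at a step that needs an upper bound on that distance.

The contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:high} and \eqref{eq:fixed} (Theorem~\ref{thm:main}). In particular, the costs of accuracy and of range do not add.
\item We show that clipped means with Laplace noise miss the optimum when $\beta$ is fixed and $\epsilon\asymp\alpha$ (Proposition~\ref{prop:strict}).
\item We remove the bounds on $\lambda$ under pure DP, and extend \eqref{eq:high} to $(\epsilon,\delta)$-DP (Section~\ref{sec:nobounds}).
\end{itemize}

\section{Preliminaries}

Throughout, $0<\alpha\le1/2$, $0<\beta\le1/4$, $\epsilon>0$, $\Lambda\ge2$ and $H=\ln(\Lambda/\beta^2)$. For upper bounds, a shorter range can simply be enlarged. A \emph{learner} must output $\tilde\lambda\in[(1-\alpha)\lambda,(1+\alpha)\lambda]$ with probability at least $1-\beta$ for every $\lambda\in[\lambda_{\min},\lambda_{\max}]$. The output $\perp$ counts as a failure. We write $\osc g=\sup g-\inf g$ and $\clip(x;l,r)=\min\{r,\max\{l,x\}\}$. Implicit constants are absolute, except that in the arguments for \eqref{eq:fixed} they may depend on the quantities held fixed.

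\subsection{Differential Privacy}

\begin{definition}
Two datasets of size $n$ are \emph{neighbors} if they differ in one record. An algorithm $\calM$ is $(\epsilon,\delta)$-DP if $\Pr[\calM(D)\in S]\le e^\epsilon\Pr[\calM(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{definition}

The \emph{sensitivity} of a real function is its largest change between neighbors. A \emph{private test} is a function $\varphi$ from datasets to $[0,1]$ such that both $\varphi$ and $1-\varphi$ change by a factor of at most $e^\epsilon$ between neighbors. If $\calM$ is $\epsilon$-DP, then $D\mapsto\Pr[\calM(D)\in S]$ is a private test.

\subsection{Probabilistic Background}

\begin{lemma}[DKW inequality; \citealp{Massart}]
The empirical CDF $F_n$ of $n$ i.i.d.\ samples with CDF $F$ satisfies $\Pr[\sup|F_n-F|>r]\le2e^{-2nr^2}$.
\end{lemma}

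\begin{lemma}[H\'ajek--Le Cam; \citealp{vdV}, Theorem 8.11]\label{lem:lam}
Consider a location family that is differentiable in quadratic mean and has Fisher information $1$. For $r>0$, any randomized estimators satisfy
$\liminf_n\sup_{|\theta|\le1}\Pr_\theta[\sqrt n|\tilde\theta_n-\theta|>r]\ge\Pr[|N(0,1)|>r]$.
\end{lemma}

\begin{lemma}\label{lem:be}
Let $W$ be a sum of i.i.d.\ centered variables $W_i$ with $\E|W_i|^3\le B\,\E W_i^2$, where $B\ge1$. If $\Var W=\sigma^2$, then $\Pr[|W|\le8B]\ge1/(2+\sigma)$.
\end{lemma}
\begin{proof}
For $\sigma\le4B$, use Chebyshev's inequality. Otherwise $N(0,\sigma^2)$ gives $[-8B,8B]$ mass at least $3B/\sigma$. By the Berry--Esseen theorem, its CDF is within $B/\sigma$ of the CDF of $W$.
\end{proof}

\subsection{Exponential Distribution}\label{sec:exp}

We work with $y_i=\ln x_i$. Then $y_i=\theta+\xi_i$, where $\theta=-\ln\lambda$ lies in an interval $\Theta$ of length $\Lambda$. The noise $\xi$ has CDF $F(y)=1-\exp(-e^y)$ and unimodal density $f(y)=\exp(y-e^y)\le f(0)=1/e$. The score is $-f'/f=e^y-1$, and the Fisher information is $1$. Put
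\[
a=\tfrac12\ln\tfrac{1+\alpha}{1-\alpha}\in[\alpha,1.1\alpha],\qquad \tilde\lambda=\sqrt{1-\alpha^2}\,e^{-\tilde\theta}.
\]
Then $\tilde\lambda$ is a $(1\pm\alpha)$-approximation exactly when $|\tilde\theta-\theta|\le a$. Our algorithms therefore output $\tilde\theta$.

Let $P$ and $Q$ be the laws of $\xi-a$ and $\xi+a$, and let $\ell=\ln(dQ/dP)$. In the coordinate $x=e^y/\sqrt{1-\alpha^2}$,
\begin{equation}\label{eq:x}
P=\Exp(1+\alpha),\qquad Q=\Exp(1-\alpha),\qquad \ell=2\alpha x-2a.
\end{equation}

\begin{definition}[Clipped Chernoff information]\label{def:C}
For $s\in[0,1]$ let $\omega_s=\epsilon/\max\{s,1-s\}$, and let
\[
\Phi(s,g)=-(1-s)\ln\E_Pe^{sg}-s\ln\E_Qe^{-(1-s)g}.
\]
Define $C=C(\alpha,\epsilon)=\sup\{\Phi(s,g):s\in[0,1],\ \osc g\le\omega_s\}$.
\end{definition}

Without the constraint on $g$, this is the information of \citet{Chernoff}. The next two statements are proved in Appendix~\ref{app}.

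\begin{lemma}\label{lem:balance}
For each $s\in[0,1]$ there is a unique function of the form $g_s=\clip(\ell;\zeta,\zeta+\omega_s)$ with $\E_Pe^{sg_s}=\E_Qe^{-(1-s)g_s}$. Call this common value $e^{-C_s}$, and define distributions by
\[
dP_s=e^{C_s+sg_s}dP,\qquad dQ_s=e^{C_s-(1-s)g_s}dQ.
\]
Then $|g_s|\le2\epsilon$, $g_s$ is pointwise continuous in $s$, and $C=\max_sC_s$. A maximal coupling $(X,Y)$ of $P_s$ and $Q_s$ satisfies $g_s(Y)-g_s(X)=\omega_s\mathbf 1\{X\ne Y\}$.
\end{lemma}

\begin{fact}\label{fact}
For all $r\ge0$ and $s\in[0,1]$:
\begin{enumerate}
\item[(i)] $\min\{r,1\}/6\le\sup_y(F(y+r)-F(y))\le r$, and $\Pr[|\xi|>r]\le2e^{-r}$.
\item[(ii)] $a\min\{a,\epsilon\}/8\le C\le2a\min\{a,\epsilon\}$.
\item[(iii)] $\E\,e^{-(1-s)g_s(\xi+a-r)}\le\exp(-C_s+2r\min\{a,\epsilon\})$.
\item[(iv)] The variances of $g_s$ under $P_s$ and $Q_s$ are $O(C)$.
\item[(v)] Formula \eqref{eq:formula} holds, uniformly in $\epsilon$.
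\end{enumerate}
\end{fact}

\subsection{A Gaussian Limit Problem}\label{sec:gauss}

For a partition of $\R$ into intervals $I_1,\dots,I_J$, let $p_j(\theta)=\Pr[\theta+\xi\in I_j]$, $p=p(0)$ and $\dot p=p'(0)$. Give $\mathcal H=\{z\in\R^J:\sum_jz_j=0\}$ the norm $\|z\|=\frac12\sum_j|z_j|$, so that $|\langle c,z\rangle|\le\osc(c)\|z\|$. Let $G\sim N(0,\mathrm{diag}(p)-pp^\top)$.

\begin{definition}\label{def:kernel}
A \emph{$\tau$-kernel} is such a partition together with a function $\nu:\mathcal H\to(0,\infty)$ satisfying
\[
\nu(z)\le e^{\tau\|z-z'\|}\nu(z')\quad\text{and}\quad\int_\R\nu(z-t\dot p)\,dt=1\qquad\text{for all }z,z'.
\]
Its \emph{error} at noise level $\sigma\ge0$ has density $\psi(t)=\E\,\nu(\sigma G-t\dot p)$ and tail $T(r)=\int_{|t|>r}\psi$. Let $\Gamma(\sigma,\tau)$ be the infimum of $T(1)$ over all $\tau$-kernels, and let
\[
N_\beta(\rho)=\inf\{N>0:\Gamma(N^{-1/2},\rho N)<\beta\}.
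\]
\end{definition}

For each partition, the objective and the constraints are linear in $\nu$. Since $\|\dot p\|\le\frac12\int|f'|=1/e$, the function $\ln\psi$ is $(\tau/e)$-Lipschitz. It follows that $-T'\le(\tau/e)T$. For $r,\gamma\ge0$ we obtain
\begin{equation}\label{eq:tail}
T(r+\gamma)\ge e^{-\tau\gamma/e}\,T(r),\qquad T(1)-T(1+\gamma)\ge\tfrac\gamma2\,e^{-\tau(2+\gamma)/e}\,(1-T(1)).
\end{equation}
The second bound compares $\psi$ on $[1,1+\gamma]$ with its average on $[-1,1]$. The first gives $\Gamma(\sigma,\tau)\ge e^{-\tau/e}$.

Suppose $\langle c,\dot p\rangle=1$, and let $l$ be the Laplace density of scale $\osc(c)/\tau$. Then $\nu(z)=l(\langle c,z\rangle)$ is a $\tau$-kernel, with error $\sigma\langle c,G\rangle+\Lap(\osc(c)/\tau)$. We use two choices of $c$.
\begin{itemize}
\item The \emph{threshold} $c_j=e\cdot\mathbf 1\{I_j\subseteq[0,\infty)\}$, for a partition with a breakpoint at $0$. It has $\osc c=e$.
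\item The \emph{binned score} $c_j\propto\dot p_j/p_j$. The step function $\dot p_j/p_j=\E[e^\xi-1\mid\xi\in I_j]$ tends to the score in $L^2(f)$ as the partition is refined. Hence $\Var\langle c,G\rangle\to1$.
\end{itemize}
In particular, $eL/\rho\le N_\beta(\rho)<\infty$.

\section{Pure Differentially Private Algorithms with Optimal Constants}\label{sec:alg}

\subsection{Selection without the Factor Two}

The exponential mechanism reserves half of its budget for the normalizing constant. The following rule avoids this loss by normalizing only among candidates with positive score.

\begin{lemma}[\textsc{Select}]\label{lem:select}
Let $K\ge1$, and let $(q_t)$ be countably many scores of sensitivity at most $\epsilon$. Suppose that on every dataset
\[
\text{(a)}\ \sum_t\min\{1,e^{q_t}\}\le K,\qquad\text{(b)}\ \max_tq_t\ge4\ln(8K+1).
\]
Put $u_t=\min\{1,e^{q_t}\}/(4K)$ and $v_t=(e^{q_t/4}-1)_+$, with sums $U$ and $V$. The rule that outputs $t$ with probability $u_t+(1-U)v_t/V$ is $\epsilon$-DP, and this probability is at most $e^{q_t}/(4K)$.
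\end{lemma}
\begin{proof}
Let $u=1/(4K)$ and $r=(1-U)/V$. We have $U\le1/4$ and $V\ge8K$, so $r\le u/2$. The probability of $t$ is $ue^{q_t}$ if $q_t\le0$. Otherwise it is $(u-r)+re^{q_t/4}$, which lies in $[u,ue^{q_t}]$. This proves the last claim.

Let primes refer to a neighbor. We must show that the probability of $t$ grows by a factor of at most $e^\epsilon$. If $q_t\le0$ or $q'_t\le0$, this follows from the bounds just given.

For the remaining case we control $r$. Since $U'\ge(1-\epsilon)U$, we have $1-U'\le(1+\epsilon/3)(1-U)$. Also $v'_t\le e^{\epsilon/4}(v_t+1)-1$, and at most $K\le V/8$ of the $v'_t$ are nonzero. By Bernoulli's inequality,
\[
V'/V\le1+\tfrac98(e^{\epsilon/4}-1)\le e^{9\epsilon/32}.
\]
The same bounds hold with the datasets exchanged, so $|\ln(r'/r)|\le3\epsilon/4$. Thus $r'e^{q'_t/4}\le e^\epsilon re^{q_t/4}$, and $u-r'\le u-r+\epsilon r\le e^\epsilon(u-r)$. Adding these two inequalities finishes the proof.
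\end{proof}

\subsection{Learning $\lambda$ from a Clipped Likelihood Ratio}

Let $s$ maximize $C_s$, and put $h=\max\{s,1-s\}\,g_s$. This function is nondecreasing and $\osc h\le\epsilon$. Set
\[
m=\lceil nC\rceil,\qquad\eta=a/m,\qquad K=m^{13},\qquad b=4\ln(8K+1),\qquad L'=L+2b.
\]
We assume $m\ge m_0$ for a large absolute constant $m_0$; otherwise the algorithm outputs $\perp$. Fact~\ref{fact}(ii) gives
\begin{equation}\label{eq:m}
m\le4na^2,\qquad1/\eta\le4n\epsilon,\qquad na\min\{a,\epsilon\}\le8m,\qquad n\min\{1,\epsilon\}\le8m/a^2.
\end{equation}

The algorithm looks for a sign change of $S(t)=\sum_ih(y_i-t)$ at a point where the model fits the data. The two requirements are combined by a minimum, which does not increase sensitivity. This is why the budget is never split.

\begin{algorithm}[ht]
\caption{Private Exponential Learning via a Clipped Likelihood Ratio}\label{alg:one}
\begin{algorithmic}
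\State \textbf{Input:} $y_1,\dots,y_n$ with empirical CDF $F_n$; a set $\calT\subseteq\eta\Z$; weights $\pi_t>0$ with $\sum_{t\in\calT}\pi_t\le1$.
\State \textbf{Output:} $\tilde\theta\in\calT\cup\{\perp\}$.
\For{$t\in\calT$}
\State $\kappa_t\gets\sup_y|F_n(y)-F(y-t)|$, \quad $n_t\gets|\{i:|y_i-t|\le m^2/a\}|$
\State $M_t\gets\min\{n\epsilon(am-\kappa_t),\ \epsilon n_t+\ln\pi_t-L'\}$ \Comment{Quality of fit}
\State $q_t\gets b+\max\{1+\ln\pi_t-L',\ \min\{S(t),-S(t+\eta),M_t\}\}$
\EndFor
\For{$t\in\calT$ whose \emph{bracket} $[t-2a,t+2a]\cap\eta\Z$ lies in $\calT$}
\State $B_t\gets\min\{S(t-2a),\ -S(t+2a),\ \min_{v\text{ in the bracket}}M_v\}$
\EndFor
\State $q_\perp\gets b-\max\{0,\sup_tB_t\}$
\State \Return \textsc{Select}$(q)$
\end{algorithmic}
\end{algorithm}

Call $t$ \emph{populated} if $\epsilon n_t>1$. An unpopulated point has $q_t=b+1+\ln\pi_t-L'$. Each record is counted in at most $3m^3/a^2$ of the numbers $n_t$, and a populated point has $n_t\ge\max\{1,1/\epsilon\}$. By \eqref{eq:m}, at most $24(m/a)^4$ points are populated.

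\begin{lemma}\label{lem:count}
For every dataset there is a set $\calN\subseteq\calT$ with $|\calN|\le K-3$ such that the sum of $e^{M_t}$ over populated $t\notin\calN$ is at most $e^{-2m}$.
\end{lemma}
\begin{proof}
If $a\ge m^{-2}$, take all populated points. There are at most $24m^{12}$ of them.

Otherwise let $t^*$ minimize $\kappa_t$ among populated points, and take all points within $m^3$ grid steps of $t^*$. Let $t$ be populated and $j>m^3$ steps away. By Fact~\ref{fact}(i),
\[
\kappa_t\ge\tfrac12(\kappa_t+\kappa_{t^*})\ge\min\{j\eta,1\}/12\ge am^2/12\ge2am.
\]
So $M_t\le-n\epsilon\kappa_t/2\le-\min\{j,m/a\}/96$, by \eqref{eq:m}. The sum is at most
\[
2\sum_{j>m^3}e^{-j/96}+24(m/a)^4e^{-m/(96a)}.
\]
This is at most $e^{-2m}$, since $m/a>m^3$ and $m\ge m_0$.
\end{proof}

\begin{lemma}[Privacy of Algorithm~\ref{alg:one}]\label{lem:priv1}
Algorithm~\ref{alg:one} is $\epsilon$-DP.
\end{lemma}
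\begin{proof}
The functions $S(t)$, $n\epsilon\kappa_t$ and $\epsilon n_t$ have sensitivity at most $\epsilon$, and hence so do all scores. By Lemma~\ref{lem:count}, the sum in condition (a) is at most $1+|\calN|+e^{b+1-L'}+e^{b-2m}\le K$.

For (b), suppose $q_\perp<b$. Then $B_t>0$ for some $t$. Let $v$ be the last point of its bracket with $S(v)\ge0$. Then $S(v+\eta)<0$ and $M_v>0$, so $q_v\ge b$. Lemma~\ref{lem:select} applies.
\end{proof}

\begin{lemma}[Utility of Algorithm~\ref{alg:one}]\label{lem:util1}
Suppose that $nC\ge L'$, and that every $v\in\eta\Z$ with $|v-\theta|\le3a$ lies in $\calT$ and satisfies $n\epsilon\ge2L'+1+\ln(1/\pi_v)$. Then $|\tilde\theta-\theta|\le a$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
\emph{Fit near the truth.} Let $\mathcal G$ be the event that $\sup_y|F_n(y)-F(y-\theta)|\le2a$ and that at most $1/\epsilon$ records have $|\xi_i|>m^2/a-3a$. By DKW, Markov's inequality and \eqref{eq:m},
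\[
\Pr[\mathcal G^c]\le2e^{-2m}+2n\min\{1,\epsilon\}\,e^{3a-m^2/a}\le3e^{-m}.
\]
On $\mathcal G$, each $v$ in the statement has $\kappa_v\le5a$ and $\epsilon n_v\ge n\epsilon-1$. Since $n\epsilon a(m-5)\ge m(m-5)/4\ge L'$, we get $M_v\ge L'$.

\emph{Selection error.} Fix a dataset in $\mathcal G$, and put $Y=\max\{S(\theta+a),-S(\theta-a+\eta)\}$. As $S$ is nonincreasing, every $t$ with $|t-\theta|>a$ has $\min\{S(t),-S(t+\eta)\}\le Y$. By Lemmas~\ref{lem:select} and~\ref{lem:count}, these points have total probability at most
\[
\frac{e^b}{4K}\big(e^{1-L'}+|\calN|e^Y+e^{-2m}\big)\le e^b(e^Y+e^{-L'}).
\]
The grid point $t$ nearest to $\theta$ has $B_t\ge\min\{-Y,L'\}$, so the same bound holds for $\perp$. The failure probability on this dataset is therefore at most $2e^b(\min\{1,e^Y\}+e^{-L'})$.

\emph{Sampling error.} For $0\le\gamma\le1$ we have $\min\{1,e^x\}\le e^{\gamma x}$. Hence
\[
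\E\min\{1,e^Y\}\le\big(\E_Pe^{sg_s}\big)^n+\big(\E\,e^{-(1-s)g_s(\xi+a-\eta)}\big)^n\le(1+e^{16})e^{-nC},
\]
by Fact~\ref{fact}(iii) and \eqref{eq:m}. The total failure probability is $O(e^{b-L'})=O(e^{-b})\beta$, which is at most $\beta$ for $m\ge m_0$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $\calT$ be the set of grid points within $3a$ of $\Theta$, with uniform weights. There is an absolute constant $c$ such that Algorithm~\ref{alg:one} is an $\epsilon$-DP learner whenever
\[
n\ge\max\Big\{\frac{L+c\ln L}{C(\alpha,\epsilon)},\ \frac{H+c\ln H}{\epsilon}\Big\}.
\]
Given $h$, which depends only on $\alpha$ and $\epsilon$, it uses $\mathrm{poly}(n)$ operations on real numbers.
\end{theorem}
\begin{proof}
Privacy is Lemma~\ref{lem:priv1}. By \eqref{eq:m}, $m\le4n\epsilon$ and $|\calT|=O(\Lambda n\epsilon)$. So the hypotheses of Lemma~\ref{lem:util1} hold once
\[
nC\ge m_0,\qquad nC-O(\ln(nC))\ge L,\qquad n\epsilon-O(\ln(n\epsilon))\ge H.
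\]
These follow from the assumption when $c$ is large.

For the running time, \eqref{eq:m} shows that $O(n^4)$ points are populated. All other points share one score and can be sampled as a group. A bracket containing one of them does not affect $q_\perp$.
\end{proof}

\subsection{Learning $\lambda$ from a Histogram}

For fixed $\beta$, the term $c\ln L$ is too large a loss. In this subsection $\beta$ is fixed, $\alpha\to0$, and $\epsilon$ and $\Lambda$ may depend on $\alpha$. Fix a $\tau$-kernel $\nu$ and a noise level $\sigma\ge0$ at which $T(1)<\beta$. Choose $n_1$ and $n$ so that
\begin{equation}\label{eq:n1}
\frac1{a\sqrt{n_1}}\to\sigma,\qquad\liminf n_1\epsilon a>\tau,\qquad n\ge(1+4\gamma)\max\Big\{n_1,\frac{\ln\Lambda}\epsilon\Big\}.
\end{equation}
Here $\gamma\in(0,1/20]$ is any constant with $T(1)+\gamma<\beta$ and $(1-\gamma)\liminf n_1\epsilon a>\tau$. Put $\epsilon'=(1-\gamma)\epsilon$ and $n_0=(1-2\gamma)n$.

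Algorithm~\ref{alg:two} has a local learner for each block of parameters. It caps that learner's output probabilities according to the number of records in the block. The cap is again a minimum, so it costs no additional privacy.

\begin{algorithm}[ht]
\caption{Private Exponential Learning via a Histogram}\label{alg:two}
\begin{algorithmic}
\State \textbf{Input:} $D=(y_1,\dots,y_n)$, the kernel $\nu$, and $n_1,\gamma$.
\State \textbf{Output:} $\tilde\theta\in\R\cup\{\perp\}$.
\Procedure{Local}{$D,A$}
\State Run Algorithm~\ref{alg:one} on the first $n-n_1$ records, with range $A$, budget $\epsilon'$, additive error $a^{2/3}$ and failure probability $a$. Call the result $\theta_0$, replacing $\perp$ by the midpoint of $A$.
\State $N_j\gets$ the number of the last $n_1$ records with $y_i-\theta_0\in I_j$; \quad $Z\gets(N-n_1p)/(n_1a)$
\State Draw $t$ from the density $t\mapsto\nu(Z-t\dot p)$.
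\State \Return the point of $A\cap a^2\Z$ nearest to $\theta_0+at$
\EndProcedure
\State Cut $\R$ into blocks of length $1/a$ at a uniformly random offset, and keep those that meet $\Theta$.
\For{each block $A$ and each $t\in A\cap a^2\Z$}
\State $n_A\gets|\{i:y_i\in A\}|$, \quad $w_t\gets\min\{\Pr[\textsc{Local}(D,A)=t],\ e^{\epsilon'(n_A-n_0)}\}$
\EndFor
\State Let $r=\frac14$ if $\max_An_A\le n_0+1$ and $r=1-\gamma$ if $\max_An_A\ge(1-\gamma)n$; interpolate linearly between.
\State \Return $t$ with probability $rw_t$, and $\perp$ with the remaining probability
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Privacy of Algorithm~\ref{alg:two}]\label{lem:priv2}
For all small enough $\alpha$, Algorithm~\ref{alg:two} is well defined and $\epsilon$-DP.
\end{lemma}
\begin{proof}
Fix the offset. The two steps of \textsc{Local} use disjoint records. One record moves $Z$ by at most $1/(n_1a)$, and $\tau/(n_1a)\le\epsilon'$. So \textsc{Local} is $\epsilon'$-DP, and each $w_t$ changes by a factor of at most $e^{\epsilon'}$ between neighbors. The factor $r\ge1/4$ changes by $O(1/n)$, which is $o(\epsilon)$ because $n\epsilon=\Omega(1/a)$. This handles every output other than $\perp$.

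Let $W=\sum_tw_t$, and let $R$ be the part of this sum outside a fullest block. The other blocks have $n_A\le n/2$, so convexity gives $e^{\epsilon'n_A}\le1+(2n_A/n)e^{\epsilon'n/2}$. There are at most $2\Lambda$ blocks, and $\epsilon'n_0\ge(1+\gamma/2)\ln\Lambda$. Hence, uniformly over datasets,
\[
R\le O(a^{-3})\,e^{-\epsilon'n_0}\big(2\Lambda+2e^{\epsilon'n/2}\big)\le O(a^{-3})\,e^{-\Omega(n\epsilon)}=o(1).
\]
Since $W\le1+R$, the probability $1-rW$ of $\perp$ is at least $\gamma/2$.

Now take two neighbors. If either has $\max_An_A<n_0$, then both have $r=1/4$. In that case $1-W'/4\le1-W/4+\epsilon W/4\le e^\epsilon(1-W/4)$, and symmetrically. Otherwise the same block holds at least $n_0$ records in both datasets, so $W=1+R$ and $W'=1+R'$. Then $|R-R'|\le\epsilon\max\{R,R'\}=o(\epsilon)$. The probability of $\perp$ changes by $o(\epsilon)$, hence by a factor $1+o(\epsilon)$.
\end{proof}

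\begin{lemma}[Utility of Algorithm~\ref{alg:two}]\label{lem:util2}
For all small enough $\alpha$ and all $\theta\in\Theta$, Algorithm~\ref{alg:two} fails with probability at most $\beta$.
\end{lemma}
\begin{proof}
Let $A$ be the block containing $\theta$. By \eqref{eq:n1}, $n_1=\Omega(1/(a\min\{a,\epsilon\}))$. By Theorem~\ref{thm:one} and Fact~\ref{fact}(ii), the first step of $\textsc{Local}(D,A)$ needs only $O(n_1a^{1/3}\ln(1/a))=o(n_1)$ records. So $|\theta_0-\theta|\le a^{2/3}$ with probability at least $1-a$.

Condition on such a $\theta_0$, and put $v=(\theta-\theta_0)/a$. Since $f'$ is bounded, $\E Z=v\dot p+O(a^{1/3})$. By the multinomial central limit theorem, $Z-v\dot p$ converges in law to $\sigma G$, along every sequence of such pairs $(\theta,\theta_0)$. The map $z\mapsto\int_{-x}^x\nu(z-t\dot p)\,dt$ is bounded and continuous, so $\Pr[|t-v|>x]\to T(x)$ for each $x>0$. Rounding adds at most $a^2=o(a)$ to the error, and $T$ is continuous. Thus $\textsc{Local}(D,A)$ fails with probability at most $T(1)+o(1)$, uniformly in $\theta$ and the offset.

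Because the offset is random, each record falls outside $A$ with probability at most $a\,\E|\xi|$. So $n_A\ge(1-\gamma)n$ with probability $1-o(1)$. On this event each $t\in A\cap a^2\Z$ is returned with probability $(1-\gamma)\Pr[\textsc{Local}(D,A)=t]$. The failure probability is at most $T(1)+\gamma+o(1)<\beta$.
\end{proof}

\begin{theorem}\label{thm:two}
Fix $\beta$, and let $\alpha\to0$ with $\epsilon/\alpha\to\rho\in[0,\infty]$. Then $(1+o(1))\max\{n_\beta,(\ln\Lambda)/\epsilon\}$ samples suffice for an $\epsilon$-DP learner.
\end{theorem}
\begin{proof}
Let $\gamma'>0$ be small, and note that $a/\alpha\to1$. In each case we choose a kernel and $n_1$ that satisfy \eqref{eq:n1} and $T(1)<\beta$.
\begin{itemize}
\item If $\rho=0$, use the threshold kernel with $\tau=(1+\gamma')eL$, and $n_1=\lceil(1+\gamma')\tau/(\epsilon a)\rceil$. Then $\sigma=0$ and $T(1)=e^{-\tau/e}<\beta$.
\item If $0<\rho<\infty$, take $N$ arbitrarily close to $N_\beta(\rho)$ and a $\rho N$-kernel with $T(1)<\beta$ at noise level $N^{-1/2}$. Let $n_1=\lceil(1+\gamma')N/a^2\rceil$. For small $\gamma'$ we still have $T(1)<\beta$, since $T(1)$ is continuous in $\sigma$.
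\item If $\rho=\infty$, let $n_1=\lceil(1+\gamma')z_\beta^2/a^2\rceil$, so that $n_1\epsilon a\to\infty$. Use the binned score, with a fine partition and a large $\tau$.
\end{itemize}
Apply Lemmas~\ref{lem:priv2} and~\ref{lem:util2}, and then let $\gamma$ and $\gamma'$ tend to $0$.
\end{proof}

The threshold kernel counts the records above an estimate of $1/\lambda$. So the quantile chosen by \citet{MS} is the right one when $\epsilon\ll\alpha$. When $\epsilon\asymp\alpha$, the natural guess is a clipped mean with Laplace noise. The next statement, proved in Appendix~\ref{app}, shows that Algorithm~\ref{alg:two} can do strictly better for every choice of clipping interval.

\begin{proposition}\label{prop:strict}
Let $0<\sigma,\tau<\infty$ and $0\le x_1<x_2<\infty$. Let $c(y)$ be the multiple of $\clip(e^y;x_1,x_2)$ with $\Cov(c(\xi),e^\xi)=1$. Then, with independent summands,
\[
\Gamma(\sigma,\tau)<\Pr\big[\,|N(0,\sigma^2\Var c(\xi))+\Lap(\osc(c)/\tau)|>1\,\big].
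\]
\end{proposition}

\section{Applications to Pareto and Weibull Distributions}

If $X$ is Pareto with known scale $x_m$ and unknown shape $\lambda$, then $\ln(X/x_m)\sim\Exp(\lambda)$. If $\Pr[X>x]=e^{-\lambda x^k}$ with $k$ known, then $X^k\sim\Exp(\lambda)$. Both maps are bijections applied record by record, so they preserve privacy and accuracy in both directions. All our upper and lower bounds therefore hold for these families, with the same constants.

In each family, the total variation distance between two members is an increasing function of $r=|\ln(\tilde\lambda/\lambda)|$, and it equals $(1+o(1))r/e$ as $r\to0$. Proper learning to distance $\gamma$ is thus exactly our problem with a suitable $\alpha=(e+o(1))\gamma$.

\section{Matching Lower Bounds under Pure Differential Privacy}\label{sec:lower}

By translation, assume that $\Theta$ is centered at $0$. We begin with a form of group privacy that uses the constraints on both $\varphi$ and $1-\varphi$.

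\begin{lemma}\label{lem:chain}
Let $\varphi$ be a private test, and let $D,D'$ differ in at most $d$ records. If $\varphi(D)\le\frac12\le\varphi(D')$, then $\varphi(D)(1-\varphi(D'))\ge\frac14e^{-\epsilon(d+1)}$.
\end{lemma}
\begin{proof}
Take a path $D=D_0,\dots,D_d=D'$ that changes at most one record per step. Let $j$ be the first index with $\varphi(D_j)\ge1/2$. Then $\varphi(D)\ge e^{-\epsilon j}/2$. Also $\varphi(D_{\max\{j-1,0\}})\le1/2$, so $1-\varphi(D')\ge e^{-\epsilon(d-j+1)}/2$.
\end{proof}

\begin{lemma}[Range]\label{lem:range}
Every $\epsilon$-DP learner has $(n+1)\epsilon\ge H-\ln16$.
\end{lemma}
\begin{proof}
Choose $\theta_0,\dots,\theta_k\in\Theta$ at spacing $2$, with $k\ge\Lambda/4$. The intervals $[\theta_j-a,\theta_j+a]$ are disjoint. Under $\theta_0$, one with $j\ge1$ receives the output with probability at most $\beta/k$. Let $\varphi(D)$ be the probability that the output on $D$ lies in this interval. Some $D$ has $\varphi(D)\le\beta/k$. By accuracy at $\theta_j$, some $D'$ has $1-\varphi(D')\le\beta$. Apply Lemma~\ref{lem:chain} with $d=n$.
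\end{proof}

\begin{lemma}[High confidence]\label{lem:test}
If a private test has $\E_{P^n}\varphi+\E_{Q^n}(1-\varphi)\le4\beta$, then $nC\ge L-O(\ln L)$.
\end{lemma}
\begin{proof}
We may assume $nC\le L$. Suppose first that $\epsilon\le4\ln L$.

\emph{Choice of $s$.} The means $\mu_0(s)=\E_{P_s}g_s$ and $\mu_1(s)=\E_{Q_s}g_s$ are continuous, and $\mu_0\le\mu_1$. Also $\mu_1(0)=-\mathrm{KL}(Q_0\|Q)\le0$ and $\mu_0(1)=\mathrm{KL}(P_1\|P)\ge0$. By the intermediate value theorem, one of the following holds:
\begin{itemize}
\item $\mu_0(s)=0$ for some $s<1/2$;
\item $\mu_1(s)=0$ for some $s>1/2$;
\item $\mu_0(s)\le0\le\mu_1(s)$ for $s=1/2$.
\end{itemize}
Fix this $s$. Draw $X\sim P_s^n$ and $Y\sim Q_s^n$, maximally coupled in each coordinate, and let $d$ be their Hamming distance. Put $U=\sum_ig_s(X_i)$ and $V=\sum_ig_s(Y_i)=U+\omega_sd$. In the three cases, let $W$ be $U$, $V$, or a convex combination of them with mean zero, respectively. Then $U\le W\le V$. Moreover, $W$ is a sum of i.i.d.\ centered terms of size at most $2\epsilon$, and $\Var W=O(L)$ by Fact~\ref{fact}(iv).

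\emph{Change of measure.} We have $4\beta\ge e^{-nC}\,\E\Xi$, where
\[
\Xi=\varphi(X)e^{-sU}+(1-\varphi(Y))e^{(1-s)V}.
\]
If $\varphi(X)>1/2$ or $\varphi(Y)<1/2$, then $\Xi\ge e^{-|W|}/2$. Otherwise Lemma~\ref{lem:chain} and the AM--GM inequality give
\[
2\ln\Xi\ge-\epsilon-\epsilon d-sU+(1-s)V=-\epsilon+(1-2s)W.
\]
The equality uses $\epsilon d=\max\{s,1-s\}(V-U)$. So always $\Xi\ge e^{-\epsilon-|W|}/2$. Lemma~\ref{lem:be} with $B=8\ln L$ gives $\E\Xi\ge L^{-O(1)}$, which proves the claim.

\emph{The case $\epsilon>4\ln L$.} Here we do not use privacy. In the coordinate \eqref{eq:x}, tilting $P$ by $e^{s\ell}$ gives $\Exp(1+\alpha-2\alpha s)$. Choose $s$ so that $\ell$ has mean zero under this law. This is possible because $\E_P\ell<0<\E_Q\ell$. Put $e^{-C_\infty}=\E_Pe^{s\ell}\ge\frac{1-\alpha}{1+\alpha}\ge\frac13$, and let $W$ be the sum of $\ell$ over $n$ samples from the tilted law. Then
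\[
4\beta\ge\int\min\{dP^n,dQ^n\}\ge e^{-nC_\infty}\,\E e^{-|W|}.
\]
Lemma~\ref{lem:be} applies with $B=5$ and $\Var W\le16n\alpha^2=O(L)$. So $nC_\infty\ge L-O(\ln L)$.

It remains to compare $C_\infty$ with $C$. Take $g=\min\{\ell,\epsilon-2a\}$, so that $\osc g=\epsilon$ and $g\ge-\ln3$. Then $\E_Pe^{sg}\le e^{-C_\infty}$, and $\E_Qe^{-(1-s)g}\le e^{-C_\infty}+3Q(x>\epsilon/(2\alpha))$. Therefore
\[
C_\infty-C\le9e^{-\epsilon/(4\alpha)}\le9e^{-\epsilon/4}e^{-1/(8\alpha)}=O(\alpha^2/L)=O(C/L),
\]
where we used $\epsilon\ge1$. Hence $nC\ge nC_\infty-O(1)$.
\end{proof}

For fixed $\beta$, we show that any sequence of learners yields a kernel.

\begin{lemma}[Fixed confidence]\label{lem:limit}
Fix $\beta$. Suppose that $\epsilon$-DP learners exist along a sequence with $a\to0$, $1/(a\sqrt n)\to\sigma<\infty$ and $n\epsilon a\to\tau\in(0,\infty)$. Then $\Gamma(\sigma,\tau')\le\beta$ for every $\tau'>\tau$.
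\end{lemma}
\begin{proof}
Fix a large $B$ and a small $\gamma>0$.

\emph{Reduction to a histogram.} Choose a partition with a breakpoint at $0$ whose step function $\dot p_j/p_j$ is within $\gamma/B$ of the score in $L^1(f)$. Let $\bar f_\theta=\sum_j(p_j(\theta)/p_j)f\mathbf 1_{I_j}$. Differentiating in $L^1$ at $\theta=0$ gives
\[
\|f(\cdot-av)-\bar f_{av}\|_1\le a\gamma+o(a)\qquad\text{for }|v|\le B.
\]
Changing one record changes any output probability by at most $\epsilon$. By coupling, replacing the true density with $\bar f_{av}$ raises the failure probability by at most $n\epsilon(a\gamma+o(a))=\tau\gamma+o(1)$.

Given a vector of counts $N$, draw $N_j$ points from $f$ conditioned on $I_j$, shuffle all the points, and run the learner. If $N$ is multinomial with probabilities $p(av)$, the learner receives i.i.d.\ samples from $\bar f_{av}$. Round $\tilde\theta/a$ to the nearest point $t$ of a fixed finite $\gamma$-net of $[-B,B]$, reading $\perp$ as $0$. Write $\mu_n(t\mid z)$ for the law of $t$, where $z=(N-np)/(na)$. By group privacy,
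\[
\mu_n(t\mid z)\le e^{n\epsilon a\|z-z'\|}\mu_n(t\mid z').
\]

\emph{Passage to the limit.} Since $a\to0$ and $na\to\infty$, the possible values of $z$ become dense in every bounded part of $\mathcal H$. The functions $\mu_n(t\mid\cdot)$ are uniformly bounded and uniformly Lipschitz, and they extend to $\mathcal H$ with the same bounds. By Arzel\`a--Ascoli, a subsequence converges locally uniformly to probability vectors $\mu(\cdot\mid z)$ with $\mu(t\mid z)\le e^{\tau\|z-z'\|}\mu(t\mid z')$. The central limit theorem gives
\begin{equation}\label{eq:lim}
\Pr[|t-v|>1+\gamma]\le\beta+\tau\gamma\qquad\text{when }|v|\le B\text{ and }t\sim\mu(\cdot\mid v\dot p+\sigma G).
\end{equation}

\emph{Translation invariance.} Let $c$ be the threshold vector and $l$ the Laplace density of scale $\sqrt B$. Given $z$, draw $x=\langle c,z\rangle+\Lap(\sqrt B)$, then draw $t\sim\mu(\cdot\mid z-x\dot p)$, and output $x+t$. The output has density $w\mapsto\nu(z-w\dot p)$, where
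\[
\nu(z)=\sum_tl(\langle c,z\rangle+t)\,\mu(t\mid z+t\dot p).
\]
This is a $(\tau+e/\sqrt B)$-kernel, and hence a $\tau'$-kernel for large $B$.

Take $z=\sigma G$. The pair $(G,x)$ is within total variation $O(B^{-1/2})$ of a pair in which $x\sim\Lap(\sqrt B)$ is independent of $G$. The constant depends only on $\sigma$, because $\Var\langle c,G\rangle=e-1$. Applying \eqref{eq:lim} with $v=-x$ gives
\[
T(1+\gamma)\le\beta+\tau\gamma+e^{-\sqrt B}+O(B^{-1/2}).
\]
By \eqref{eq:tail}, $T(1)\le e^{\tau'\gamma/e}\,T(1+\gamma)$. Now let $B\to\infty$ and $\gamma\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Formula \eqref{eq:high} holds uniformly over $\alpha\le1/2$, $\beta\le1/4$, $\epsilon>0$ and $\Lambda\ge2$. Throughout this range, $n^*$ is within absolute constant factors of $L/\alpha^2+L/(\epsilon\alpha)+(\ln\Lambda)/\epsilon$.
\item[(b)] For each fixed $\beta\le1/4$, formula \eqref{eq:fixed} holds as $\alpha\to0$ and $\epsilon/\alpha\to\rho\in[0,\infty]$, with $\Lambda\ge2$ varying arbitrarily.
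\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:one} and~\ref{thm:two}. For (a) we also use $(\ln H)/H\le2(\ln L)/L$.

(a) Given a learner, let $\varphi=\Pr[\tilde\theta>0]$. This test errs with probability at most $\beta$ at $\theta=\pm a'$ for every $a'\in(a,1]$, and by continuity also at $\pm a$. Lemmas~\ref{lem:test} and~\ref{lem:range} give the lower bound in \eqref{eq:high}. The additive loss of one sample is absorbed because $L/C\ge L$.

With Fact~\ref{fact}(ii), this proves the constant-factor claim for $\beta$ below an absolute constant $\beta_0$. For larger $\beta$, the median of $O(1)$ runs on disjoint batches has failure probability at most $\beta_0$, so the lower bound extends.

(b) Since $1+1/\epsilon=o(n_\beta)$, Lemma~\ref{lem:range} accounts for the range term. Suppose that $n^*\le(1-\gamma)n_\beta$ along a subsequence, for some $\gamma\in(0,1)$. A learner may ignore records, so we can take $n=\lfloor(1-\gamma)n_\beta\rfloor$.

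If $\rho=\infty$, then $a\sqrt n\to\sqrt{1-\gamma}\,z_\beta$, which contradicts Lemma~\ref{lem:lam}.

If $\rho=0$, Lemma~\ref{lem:limit} gives $\Gamma(0,\tau')\le\beta$ for some $\tau'<eL$. This contradicts $\Gamma(0,\tau')\ge e^{-\tau'/e}$.

If $0<\rho<\infty$, put $N=(1-\gamma)N_\beta(\rho)$ and choose $k>1$ with $k^2N<N_\beta(\rho)$. Lemma~\ref{lem:limit} gives $\Gamma(N^{-1/2},k\rho N)\le\beta$. By the second inequality in \eqref{eq:tail}, some $k\rho N$-kernel $\nu$ has $T(k)<\beta$. Then $z\mapsto k\nu(kz)$ is a $k^2\rho N$-kernel, and at noise level $(k^2N)^{-1/2}$ its tail at $1$ equals $T(k)$. So $N_\beta(\rho)\le k^2N$, a contradiction.
\end{proof}

Comparing the two parts shows that $N_\beta(\rho)=(1+O((\ln L)/L))\,2L/(1-u^2)$ uniformly in $\rho$, where $(1-u)e^u=1-e^{-\rho}$.

\section{Learning without Initial Bounds}\label{sec:nobounds}

Pure DP needs no bounds if the sample size may depend on the parameter; see \citet{DY} for estimators of this kind. Algorithm~\ref{alg:one} achieves this with unchanged leading constants.

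\begin{corollary}
There is an $\epsilon$-DP algorithm that receives no bounds and, for every $\lambda>0$, satisfies the accuracy guarantee of Theorem~\ref{thm:one} with $\Lambda$ replaced by $2+|\ln\lambda|$.
\end{corollary}
\begin{proof}
Take $\calT=\eta\Z$ and $1/\pi_{j\eta}=5(|j|+2)\ln^2(|j|+2)$. These weights sum to at most $1$. Grid points $v=j\eta$ within $3a$ of $\theta$ have $|j|+2=O((2+|\theta|)n\epsilon)$. Since $n\epsilon\ge H\ge\ln(2+|\theta|)$, we get $\ln(1/\pi_v)\le\ln(2+|\theta|)+O(\ln(n\epsilon))$. Conclude as in Theorem~\ref{thm:one}.
\end{proof}

Approximate DP also removes the dependence on $\lambda$. As in stability-based histograms \citep{Vadhan}, we discard candidates that few records support.

\begin{theorem}
Let $\epsilon\le1$, $0<\delta\le\beta\epsilon$ and $2\le\Lambda\le\infty$. The sample complexity under $(\epsilon,\delta)$-DP is given by \eqref{eq:high} with $\Lambda$ replaced by $\min\{\Lambda,\beta\epsilon/\delta\}$.
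\end{theorem}
\begin{proof}
If $\Lambda\le\beta\epsilon/\delta$, the upper bound is Theorem~\ref{thm:one}. Otherwise let $k_0=\lceil1/\epsilon\rceil$, and draw $k$ uniformly from $\{k_0+1,\dots,2k_0\}$. Run Algorithm~\ref{alg:one} with
\[
\calT(D)=\{t\in\eta\Z:n_t\ge k\},\qquad\pi_t=\pi=\frac{\delta}{8\beta\epsilon}\Big(\frac am\Big)^5.
\]

\emph{Privacy.} Fix neighbors $D,D'$ and the value of $k$, and let $\calT^*=\calT(D)\cup\calT(D')$. This set has at most $48(m/a)^4$ points, so its total weight is at most $1$. By Lemma~\ref{lem:priv1}, the algorithm run with the fixed set $\calT^*$ is $\epsilon$-DP.

On $D$, a point $t\in\calT^*\setminus\calT(D)$ has $\epsilon n_t\le4$. So $M_t<0$ and $e^{q_t}\le\pi e^{b+4-L'}\le\pi\beta$. Adding such points changes no other score, including $q_\perp$, and increases no other output probability. Each of them therefore contributes at most $\pi\beta$ to the total variation distance between the runs with $\calT(D)$ and with $\calT^*$.

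At most $3m^3/a^2$ points have $n_t(D')>n_t(D)$. Each lies in $\calT^*\setminus\calT(D)$ with probability at most $\epsilon$ over $k$. The average distance is thus at most $\delta/8$, and likewise on $D'$. Since $(1+e^\epsilon)\delta/8\le\delta$, the algorithm is $(\epsilon,\delta)$-DP.

\emph{Utility.} The selection step in the proof of Lemma~\ref{lem:util1} treats one dataset at a time. On $\mathcal G$, all grid points within $3a$ of $\theta$ have $\epsilon n_t\ge n\epsilon-1>4$, so they lie in $\calT(D)$. That proof therefore applies, with $\ln(1/\pi)=\ln(\beta\epsilon/\delta)+O(\ln(n\epsilon))$.

\emph{Lower bound.} Put $\delta'=\delta/(e^\epsilon-1)\le\delta/\epsilon\le\beta$. If $\varphi$ is an output probability of an $(\epsilon,\delta)$-DP algorithm, then $(\varphi+\delta')/(1+2\delta')$ is a private test. Its errors exceed those of $\varphi$ by at most $\delta'$. So Lemma~\ref{lem:test} applies, and the proof of Lemma~\ref{lem:range} gives
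\[
\tfrac14e^{-\epsilon(n+1)}\le2\beta\Big(\frac{4\beta}\Lambda+\frac\delta\epsilon\Big)\le\frac{10\beta^2}{\min\{\Lambda,\beta\epsilon/\delta\}}.
\]
For $\Lambda=\infty$, apply this to arbitrarily long finite ranges.
\end{proof}

\section{Conclusion}

We have determined the sample complexity of privately learning an exponential rate to first order whenever the error or the failure probability tends to zero. The lower-order terms were not optimized, and the constant $c$ in Theorem~\ref{thm:one} is large.

Three questions remain. Does $N_\beta(\rho)$ have a closed form, and what does an optimal kernel look like? What is the constant when $\epsilon\to0$ while $\alpha$, $\beta$ and $\Lambda$ stay fixed? What is it for a Pareto distribution whose scale is also unknown?

\begin{thebibliography}{99}\small
\bibitem[Canonne et~al.(2019)]{CKMSU} C.~Canonne, G.~Kamath, A.~McMillan, A.~Smith and J.~Ullman. The structure of optimal private tests for simple hypotheses. \emph{STOC}, 2019.
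\bibitem[Chernoff(1952)]{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23, 1952.
\bibitem[Dong and Yi(2021)]{DY} W.~Dong and K.~Yi. Universal private estimators. arXiv:2111.02598, 2021.
\bibitem[Dwork and Lei(2009)]{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem[Dwork et~al.(2006)]{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Hardt and Talwar(2010)]{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem[Huber(1965)]{Huber65} P.~J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem[Huber(1968)]{Huber68} P.~J. Huber. Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete}, 10, 1968.
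\bibitem[Jacobsen et~al.(2026)]{JGBFR} B.~Jacobsen, T.~Gonzalez, G.~Brown, K.~Fawaz and A.~Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952, 2026.
\bibitem[Karwa and Vadhan(2018)]{KV} V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. \emph{ITCS}, 2018.
\bibitem[Mahpud and Sheffet(2025)]{MS} B.~Mahpud and O.~Sheffet. Differentially private learning of exponential distributions: Simple algorithms and tight bounds. arXiv:2510.00790, 2025.
\bibitem[Massart(1990)]{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[McMillan et~al.(2022)]{MSU} A.~McMillan, A.~Smith and J.~Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819, 2022.
\bibitem[McSherry and Talwar(2007)]{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
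\bibitem[Smith(2011)]{Smith} A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}, 2011.
\bibitem[Tzamos et~al.(2020)]{TVZ} C.~Tzamos, E.-V. Vlatakis-Gkaragkounis and I.~Zadik. Optimal private median estimation under minimal distributional assumptions. arXiv:2011.06202, 2020.
\bibitem[Vadhan(2017)]{Vadhan} S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.
\bibitem[van~der Vaart(1998)]{vdV} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
For $g=\clip(\ell;\zeta,\zeta+\omega_s)$, consider $\E_Pe^{sg}-\E_Qe^{-(1-s)g}$. It is continuous in $(s,\zeta)$. It is nonpositive at $\zeta=-\omega_s$ and nonnegative at $\zeta=0$, so it has a root in between. Raising $\zeta$ raises $g$ pointwise, and it strictly raises the difference unless $g$ is unchanged. So $g_s$ is unique, and $|g_s|\le\omega_s\le2\epsilon$. If $s_k\to s$, every limit point of the corresponding roots is a root for $s$. Uniqueness then gives continuity of $g_s$, and hence of $C_s$.

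We have $dQ_s/dP_s=e^{\ell-g_s}$. So $P_s$ has the larger density only where $g_s=\zeta$, and $Q_s$ only where $g_s=\zeta+\omega_s$. This proves the claim about the coupling.

Finally, let $\osc g\le\omega_s$ and $\Delta=g-g_s$. Under the coupling, $\Delta(Y)\le\Delta(X)$. By Jensen's inequality,
\[
\Phi(s,g)=C_s-(1-s)\ln\E_{P_s}e^{s\Delta}-s\ln\E_{Q_s}e^{-(1-s)\Delta}\le C_s+s(1-s)\,\E[\Delta(Y)-\Delta(X)]\le C_s.
\]
Equality holds at $g=g_s$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact}]
(i) We have $f\le1/e$ everywhere and $f\ge e^{1-e}>1/6$ on $[0,1]$. Each tail of $\xi$ beyond $r$ has mass at most $e^{-r}$.

For the other parts we use the coordinate \eqref{eq:x}, in which $g_s$ is nondecreasing and $2\alpha$-Lipschitz.

(ii) By Jensen's inequality, $C_s\le\frac14(\E_Qg_s-\E_Pg_s)$. The Lipschitz bound makes this at most $\alpha^2/(1-\alpha^2)\le2a^2$. The oscillation bound makes it at most $\epsilon\,\mathrm{TV}(P,Q)/2\le\epsilon a$.

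For the lower bound, take $s=1/2$ and $g=2\kappa\mathbf 1\{x>1\}$ with $\kappa=\min\{a,\epsilon\}$. We have $Q(x>1)-P(x>1)\ge2\alpha/e\ge a/2$. Hoeffding's lemma gives $\Phi\ge\kappa a/4-\kappa^2/8\ge\kappa a/8$.

(iii) The variable $\xi+a-r$ corresponds to $\Exp(\mu)$ with $\mu=(1-\alpha)e^r$. The derivative in $r$ of the logarithm of the left side is $1-\mu\bar x$, where $\bar x$ is the mean of the density proportional to $e^{-\mu x-(1-s)g_s(x)}$.

This density dominates $\Exp(\mu+2\alpha)$ in likelihood ratio order, so $\bar x\ge1/(\mu+2\alpha)$. It is also at least $e^{-\epsilon}$ times the density of $\Exp(\mu)$, so $\bar x\ge e^{-\epsilon}/\mu$. As $\mu+2\alpha\ge1$, the derivative is at most $\min\{2\alpha,\epsilon\}$.

(iv) The log-densities of $P_s$ and $Q_s$ have slope at most $-1/2$, so both laws are stochastically dominated by $\Exp(1/2)$. The variances are therefore at most $\min\{32\alpha^2,\epsilon^2\}$, which is $O(C)$ by (ii).

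(v) Let $\rho=\epsilon/\alpha$ and $X\sim\Exp(1)$. Let $\mathcal K$ be the class of nondecreasing $1$-Lipschitz functions $k$ with $k(0)=0$ and $k\le\rho$. Adding a constant to $g$ does not change $\Phi$, and up to a constant each $g_s$ is $2\alpha k$ for some $k\in\mathcal K$. For such $k$, define
\[
\Psi(v,w)=\frac{\E[k(X)e^{vX+wk(X)}]}{\E[e^{vX+wk(X)}]}\qquad\text{on the convex set }|v|\le\alpha,\ |v+w|\le\alpha.
\]
The tilted laws here are again dominated by $\Exp(1/2)$. The second derivatives of $\Psi$ are third joint cumulants with at least one factor $k$, and $0\le k(X)\le\min\{X,\rho\}$. So they are $O(\min\{1,\rho\})$, and
\[
\Psi(v,w)=\E k+v\Cov(k,X)+w\Var k+O(\alpha^2\min\{1,\rho\}).
\]
For $g=2\alpha k$ we have
\[
\ln\E_Pe^{sg}=\int_0^{2\alpha s}\Psi(-\alpha,w)\,dw,\qquad\ln\E_Qe^{-(1-s)g}=\int_0^{-2\alpha(1-s)}\Psi(\alpha,w)\,dw.
\]
Substituting the expansion gives
\[
\Phi(s,2\alpha k)=2s(1-s)\alpha^2\big(1-\Var(X-k)\big)+O(\alpha^3\min\{1,\rho\}).
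\]

Since $\osc k\le\rho$, we have $\Var(X-k)\ge\min_v\E\,\mathrm{dist}(X,[v,v+\rho])^2$. The function being minimized is convex. At $v\ge0$ its derivative is $2(v-1+e^{-v}-e^{-v-\rho})$, which vanishes at $v=u$. Its minimum is
\[
1+(1-u)^2-2e^{-u}+2e^{-u-\rho}=u^2.
\]
This value is attained by $k=\clip(\cdot\,;u,u+\rho)-u\in\mathcal K$, and $2\alpha k$ is admissible for $s=1/2$. Hence $C=(1-u^2)\alpha^2/2+O(\alpha^3\min\{1,\rho\})$. Finally, $1-u\ge(1-e^{-\rho})/e=\Omega(\min\{1,\rho\})$, which gives \eqref{eq:formula}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Choose a short closed interval $I$ on which $c$ stays strictly between its extreme values, and on which neither $e^y-1$ nor $c(y)-\E c(\xi)$ vanishes. Let $d$ be the multiple of $\mathbf 1_I$ with $\Cov(d(\xi),e^\xi)=1$. Let $(U,V)$ be centered Gaussian, with $\sigma^2$ times the covariance matrix of $(c(\xi),d(\xi))$. Then $\Cov(U,V)\ne0$. Put $\kappa=\tau/\osc c$ and $Y=U+\Lap(1/\kappa)$.

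For a smooth, compactly supported function $\chi$, define
\[
\Pi(\gamma)=\Pr\big[-1-\gamma\chi(V+1)\le Y\le1-\gamma\chi(V-1)\big].
\]
The right side of the proposition is $1-\Pi(0)$.

\emph{Perturbed kernels.} We claim that $\Gamma(\sigma,\tau)\le1-\Pi(\gamma)$ for all small $|\gamma|$. Approximate $c$ uniformly by step functions $\bar c$ with $\langle\bar c,\dot p\rangle=1$, on partitions for which $I$ is a union of bins. Let $\bar\kappa=\tau/\osc\bar c$, and put
\[
\nu(z)=\frac{\bar\kappa}2\exp\big(-\bar\kappa\,|\langle\bar c,z\rangle+\gamma\chi(\langle d,z\rangle)|\big)\,\big(1+\gamma\chi'(\langle d,z\rangle)\big).
\]
The increasing substitution $t\mapsto t-\langle\bar c,z\rangle-\gamma\chi(\langle d,z\rangle-t)$ shows that $\int\nu(z-t\dot p)\,dt=1$. It also shows that $1-T(1)\to\Pi(\gamma)$ as $\bar c\to c$.

The function $\ln\nu$ is the minimum of two smooth functions with gradients $\pm\bar\kappa\bar c+O(\gamma)d$. The vector $d$ is supported where $\bar c$ is bounded away from its extremes. So for small $|\gamma|$ these gradients have oscillation $\tau$, and $\nu$ is a $\tau$-kernel. This proves the claim.

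\emph{A direction of improvement.} It remains to find $\chi$ with $\Pi'(0)\ne0$. The pair $(V,Y)$ has the same law as $(-V,-Y)$. So $\Pi'(0)$ is a positive multiple of
\[
\E[\chi(1-V)-\chi(V-1)\mid Y=1].
\]
If this vanished for all $\chi$, then $V-1$ would be symmetric given $Y=1$. Now $V$ is a nonzero multiple of $U$ plus a centered Gaussian independent of $(U,Y)$. By characteristic functions, $U$ would then be symmetric about some point given $Y=1$.

The conditional density of $U$ is proportional to $\exp(-x^2/(2\Var U)-\kappa|1-x|)$. Its only kink is at $1$, so $1$ is the only possible center of symmetry. The Gaussian factor is not symmetric about $1$, a contradiction.
\end{proof}

\end{document}
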